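\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{How Strong Is Strong Self-Concordance?\\
Hidden Strong Convexity and the Exact Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

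\begin{abstract}
Jin and Mokhtari obtained affine-invariant global rates for BFGS under a strong self-concordance condition that involves three points. It looks like a minor variant of the four-point condition of Rodomanov and Nesterov. We ask what this condition actually provides. Qualitatively, it is stronger than it appears: every function on $\R^d$ that satisfies it is strongly convex. For worst-case complexity, it is essentially as weak as ordinary self-concordance. If $M$ is its parameter and $\Delta$ is the initial gap, every deterministic method needs $(M^2\Delta)^{1/2-o(1)}$ oracle calls to reduce the gap by a constant factor, even when the oracle returns derivatives of all orders. Path-following attains the exponent $1/2$, so this exponent is exact. The four-point condition admits a strictly smaller exponent. The two definitions therefore differ polynomially in complexity.
\end{abstract}

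\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ has a positive definite Hessian and is strongly self-concordant with parameter $M$, in the sense of Jin and Mokhtari \cite{JM}. If $\Delta$ bounds the initial gap, then $\K:=M^2\Delta$ is unchanged by affine changes of variables and by rescaling $f$. For large $\K$, the quantity $D_0$ that governs the BFGS rates of \cite{JM} is of order $\K$. We first recall what is known about this class and its neighbors.

\textbf{Variants of strong self-concordance.} Rodomanov and Nesterov \cite{RN} introduced the notion to analyze greedy quasi-Newton methods. They showed that it holds for strongly convex functions with Lipschitz Hessian. Related conditions have been used for Newton's method \cite{Han,TP}. Jin and Mokhtari \cite{JM} use a version in which two of the four points of the original definition coincide, and present it as a replacement for strong convexity.

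\textbf{Upper and lower bounds.} On ordinary self-concordant functions, the damped Newton method reaches its region of quadratic convergence in $O(\K)$ steps \cite{NN}. The path-following scheme of Dvurechensky and Nesterov \cite{DN} needs $\tilde O(\K^{1/2})$ steps. Faster rates are known when regularity is measured in a Euclidean norm that is given to the method. In that setting, strongly convex quasi-self-concordant functions admit the exponent $1/3$ \cite{Ball,Doi}, and strongly convex functions with Lipschitz Hessian admit the exponent $1/7$ \cite{ASS,KG}. The closest lower bound that we know is due to Arjevani, Shamir and Shiff \cite{ASS}. It concerns this last class, so it cannot give an exponent above $1/7$.

This leaves a basic question: \emph{what does the assumption of \cite{JM} add to ordinary self-concordance?} The question can be asked about the functions that satisfy it and about the cost of minimizing them.

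\noindent\textbf{Contributions:} The two answers point in opposite directions.
\begin{itemize}
\item The assumption forces strong convexity (Theorem~\ref{thm:sc}). As a consequence, the four-point class of \cite{RN} consists of exactly the strongly convex functions with Lipschitz Hessian.
\item The assumption does not improve the complexity exponent. Our main result is a lower bound of $\K^{1/2-o(1)}$ for all deterministic methods with any local oracle (Theorem~\ref{thm:lower}). It matches the exponent of \cite{DN}, and it separates the three-point and four-point definitions (Section~\ref{sec:complexity}).
\end{itemize}

\noindent\textbf{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms that it induces. We write $\preceq$ for the semidefinite order and $\|v\|_x:=(v^\top\nabla^2f(x)v)^{1/2}$. The minimizer is $x_*$.

\section{Background and Preliminaries}

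\subsection{Assumptions}

The following is Assumption~2.1 of \cite{JM}, where strict convexity is understood as $\nabla^2f\succ0$.

\begin{assumption}\label{ass}
The function $f:\R^d\to\R$ is twice differentiable, $\nabla^2 f\succ0$, and
\begin{equation}\label{eq:three}
\nabla^2f(x)-\nabla^2f(y)\preceq M\|x-y\|_z\nabla^2f(y)\qquad\text{for all }x,y,z.
\end{equation}
\end{assumption}

The original definition of \cite{RN} requires
\begin{equation}\label{eq:four}
\nabla^2f(x)-\nabla^2f(y)\preceq M\|x-y\|_z\nabla^2f(w)\qquad\text{for all }x,y,z,w.
\end{equation}
Taking $w=y$ gives \eqref{eq:three}. In turn, \eqref{eq:three} implies that $\nabla^2f$ is continuous. For $f\in C^3$ it also implies ordinary self-concordance with parameter $M/2$.

\subsection{Definitions}

A \emph{deterministic method} queries points $x^{(0)}=0,x^{(1)},x^{(2)},\dots$, and its output counts as a query. It may know $d$, $M$ and a bound $\Delta\ge f(0)-f(x_*)$. We require only locality: if two functions agree near $x^{(0)},\dots,x^{(t)}$, then they lead to the same $x^{(t+1)}$. The method may use derivatives of all orders and unlimited computation, and it need not be affine invariant. BFGS with $B_0=aI$ or $B_0=\nabla^2f(0)$ is an example, with each line search trial counted as a query.

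Let $T(\K)$ be the least $T$ with the following property. In every dimension there is a deterministic method that satisfies
\[
\min_{t\le T}f(x^{(t)})-f(x_*)\le M^{-2}
\]
on every $C^3$ function obeying Assumption~\ref{ass} with $f(0)-f(x_*)\le\Delta$. By rescaling, this number depends only on $\K=M^2\Delta$. From accuracy $M^{-2}$, the damped Newton method converges quadratically after $O(1)$ steps. Thus $T(\K)$ is the cost of the global phase.

\section{Global Strong Convexity}

The point $z$ in \eqref{eq:three} is arbitrary. A direction of small curvature at one point therefore restricts the variation of the Hessian everywhere. This has the following consequence.

\begin{theorem}\label{thm:sc}
If Assumption~\ref{ass} holds, then there is $\mu>0$ such that $\nabla^2f(x)\succeq\mu I$ for all $x\in\R^d$.
\end{theorem}

In particular, $x_*$ exists. The theorem corrects the remark in \cite[Section~2.1]{JM} that the assumption does not imply strong convexity. For example, the unregularized logistic loss grows at most linearly, so it cannot satisfy \eqref{eq:three} on all of $\R^d$. The rates of \cite{JM} keep the advantage of not involving $\mu$.

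\begin{corollary}\label{cor:four}
A function with positive definite Hessian satisfies \eqref{eq:four} for some $M$ if and only if it is strongly convex and has a Lipschitz Hessian. The class defined by Assumption~\ref{ass} is strictly larger.
\end{corollary}

Both statements are proved in Appendix~\ref{app:sc}.

\section{Global Lower Bound}

Theorem~\ref{thm:sc} might suggest that the fast rates for strongly convex functions extend to Assumption~\ref{ass}. Our main result rules this out.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is $\K_\epsilon$ such that the following holds whenever $\K=M^2\Delta\ge\K_\epsilon$. There are $d\le\K$ and a function $f\in C^\infty(\R^d)$ satisfying Assumption~\ref{ass} with $f(0)-\min f=\Delta$. For every deterministic method there is an orthogonal matrix $U$ such that its queries on $f\circ U$ satisfy
\[
f(Ux^{(t)})-\min f\ge\tfrac78\,\Delta\qquad\text{for all }t\le\K^{1/2-\epsilon}.
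\]
\end{theorem}

The proof uses a chain of variables $x_0,\dots,x_k$, of which each query reveals at most one. This scheme and the resisting oracle go back to Nemirovski and Yudin \cite{NY}; see also \cite{ASS,CDHS}. We also borrow their maximum with decreasing offsets, smoothed by convolution as in \cite{AH}. As in \cite{CDHS,CB}, we modify the function far from the origin.

The new difficulty comes from the free point $z$. To obtain \eqref{eq:three}, we make the Hessian dominate one fixed norm at \emph{every} point. This norm must control each coordinate $x_j$, and yet the vector $(1,\dots,1)$ must be short in it. That calls for terms $(x_p-x_q)^2$ coupling distant variables, and such terms would reveal the whole chain. They must therefore be switched on only after the variables have been revealed. The switching must preserve convexity, and it may change the Hessian only by a factor linear in the distance traveled.

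We build the function recursively on an $n$-ary tree of intervals with depth $L$, so $k=n^L$. A smoothed maximum moves the gradient along the chain without revealing later variables. The coupling across an interval is switched on when a \emph{later} interval is sufficiently far from zero. Only polylogarithmically many children of an interval can be far from zero and lack such a witness. As a result, each level multiplies the relevant constants by a power of $\log n$, while the losses that are polynomial in $n$ merely add. We obtain $\K\le n^ck^2$ with $c$ independent of $L$, and then take $L$ large. The details are in Appendices~\ref{app:not}--\ref{app:proofs}.

\section{Complexity Analysis}\label{sec:complexity}

\noindent\textbf{The three-point class.} Combining Theorem~\ref{thm:lower} with \cite{DN} determines the exponent.

\begin{corollary}\label{cor:tight}
As $\K\to\infty$, we have $\K^{1/2-o(1)}\le T(\K)\le O(\sqrt{\K\log\K})$.
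\end{corollary}

The method behind the upper bound is affine invariant and of second order, and it was designed for ordinary self-concordant functions. The exponent therefore cannot be lowered by exploiting \eqref{eq:three}, by using higher derivatives, or by giving up affine invariance.

\noindent\textbf{The four-point class.} Under \eqref{eq:four} the Hessian is Lipschitz in the local norm of any fixed point, so known accelerated methods apply.

\begin{proposition}\label{prop:four}
If $\nabla^2f\succ0$ and \eqref{eq:four} holds, then a deterministic second-order method reaches accuracy $M^{-2}$ in $O(1+\K^{5/14})$ queries.
\end{proposition}

We do not claim that $5/14$ is optimal. Since it is below $1/2$, replacing $w$ by $y$ in \eqref{eq:four} makes the problem polynomially harder. Both results are proved in Appendix~\ref{app:complexity}.

\section{Conclusions}

The strong self-concordance assumption of \cite{JM} implies strong convexity. Nevertheless, its deterministic complexity exponent is $1/2$, which is already attainable under ordinary self-concordance. Our lower bound loses a factor $\K^{o(1)}$ and uses a dimension that grows with $\K$. It does not cover randomized methods, whose complexity on this class we leave open.

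\appendix
\section*{Appendix}

\section{Notations}\label{app:not}

Fix an integer $L\ge1$. Let the integer $n$ be sufficiently large in terms of $L$, and put $k=n^L$ and $R=n^{\log n}$. We write $a\lesssim b$ if $a\le(\log n)^{C}b$ with $C$ depending only on $L$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In contrast, \emph{the exponent in $n^{O(1)}$ is always an absolute constant, independent of $L$}. Note that $\log R\lesssim1$, while $R$ eventually exceeds every fixed power of $k$.

\textbf{Coordinates.} Points are $X=(X_0,\dots,X_k)$ with $X_j\in\R^{j+2}$. The coordinates of $X_j$ carry the \emph{labels} $0,\dots,j+1$. We write $X_j=(y_j,x_j)$, where the scalar $x_j$ has label $j+1$. Directions are written $V_j=(\bar v_j,v_j)$. Let $\cD=\{\|X\|<R\}$.

Let $\cV_t$ be the subspace on which all coordinates with label greater than $t$ vanish. On $\cV_t$ we have $x_j=0$ for $j\ge t$. Let $\cU_t$ be the group of block-diagonal orthogonal maps that fix the blocks $j\le t$ and all coordinates with label at most $t$. A function $h$ is \emph{$t$-blind} if every point of $\cV_t$ in its domain has a neighborhood on which $h\circ U=h$ for all $U\in\cU_t$.

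\textbf{Intervals.} An interval of level $\ell\in\{0,\dots,L\}$ is a set $W=\{p,\dots,q\}\subseteq\{0,\dots,k\}$ of length $|W|:=q-p=n^\ell$, where $n^\ell$ divides $p$. For $\ell\ge1$, put $m=|W|/n$ and $p_i=p+im$. The children of $W$ are $W_i=\{p_{i-1},\dots,p_i\}$ for $1\le i\le n$. Define seminorms by
\[
|V|_W^2=\begin{cases}(v_p-v_q)^2+\|\bar v_p\|^2+\|\bar v_q\|^2,&\ell=0,\\[2pt]
\max_{i\le n}(v_p-v_{p_i})^2+\sum_{i=1}^n|V|_{W_i}^2,&\ell\ge1,\end{cases}
\]
and let $\tn V=|V|_{\{0,\dots,k\}}+|v_0|$. For $j\in W$ we have
\[
|v_j-v_p|\le(L+1)|V|_W,\qquad\|\bar v_j\|\le|V|_W,\qquad \tn V\lesssim\|V\|\lesssim\sqrt k\,\tn V .
\]

\textbf{Derivatives.} We abbreviate $Dh=Dh(X)[V]$ and $D^2h=D^2h(X)[V,V]$. Inequalities between such expressions hold for all $V$. For two points $X,X'$ we put
\[
u=\tn{X-X'},\qquad \delta h=D^2h(X)-D^2h(X').
\]

\textbf{Comparison quantities.} A \emph{scale} for $W$ is a number $A\in[n|W|,R^2]$. Given $W$ and $A$, set
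\begin{gather*}
\phi=\frac{|W|}A,\qquad \sigma=A+|X|_W+\phi|x_p|,\qquad \sN=\sum_{j\in W}\frac{v_j^2}{1+|x_j|},\\
\sC=|V|_W^2+\phi\max_{j\in W}\frac{v_j^2}{1+|x_j|},\qquad \sG=\sC+\phi^2v_p^2,\qquad
\sF(s)=\frac{|V|_W^2}{s}+\frac{\phi v_p^2}{s+|x_p|}.
\end{gather*}
We add the subscripts $W,A$ when needed. Since $\phi\le1\le A$,
\begin{equation}\label{eq:elem}
\sG\lesssim\tn V^2,\qquad \frac{(|V|_W+\phi|v_p|)^2}{A+\phi|x_p|}\le2\sC .
\end{equation}

\textbf{Auxiliary functions.} Fix a smooth even function $\psi$ with $\psi''>0$, $\psi(s)=s^2$ for $|s|\le2$, and $\psi''(s)=1/|s|$ for $|s|\ge3$. Fix a smooth convex function $\vartheta$ with $\vartheta(s)=1$ for $s\le1$ and $\vartheta(s)=s-1$ for $s\ge3$. Then $\vartheta(s)\ge\max\{1,s-1\}$.

For a vector $\zeta$ of any dimension with $\|\zeta\|\ge1$, let $\Lambda(\zeta)=\|\zeta\|(1+\log\|\zeta\|)$. Then
\begin{equation}\label{eq:Lambda}
\nabla\Lambda=(2+\log\|\zeta\|)\frac{\zeta}{\|\zeta\|},\qquad\nabla^2\Lambda\succeq\frac I{\|\zeta\|},\qquad
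\|\nabla^2\Lambda\|+\|\nabla^3\Lambda\|=O\Big(\frac{1+\log\|\zeta\|}{\|\zeta\|}\Big).
\end{equation}
In all our uses, $\log\|\zeta\|\lesssim1$.

\section{Lemmas and Propositions}

\begin{lemma}\label{lem:resist}
Suppose that $f$ is $t$-blind for all $t\ge0$. For every deterministic method there is an orthogonal $U$ such that its queries on $f\circ U$ satisfy $UX^{(t)}\in\cV_t$ for $0\le t\le k$.
\end{lemma}

\begin{proof}
Let $U_0=I$. Suppose that the queries on $f\circ U_t$ satisfy $U_tX^{(s)}\in\cV_s$ for $s\le t$, and let $X^{(t+1)}$ be the next query. In each block $j>t$, rotate the part of $U_tX^{(t+1)}$ with labels greater than $t$ onto the axis with label $t+1$. This defines $Q\in\cU_t$ with $QU_tX^{(t+1)}\in\cV_{t+1}$. Put $U_{t+1}=QU_t$.

For $s\le t$, the map $Q$ belongs to $\cU_s$ and fixes $U_tX^{(s)}$. Hence $f\circ U_{t+1}$ and $f\circ U_t$ agree near $X^{(s)}$. The queries up to $X^{(t+1)}$ are therefore unchanged. Take $U=U_k$.
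\end{proof}

\begin{lemma}\label{lem:chain}
Let $\Gamma\ge2$ and let $h=\Phi\circ Z$ be a smooth composition on $\cD$. Suppose that at most $\Gamma$ components of $Z$ are nonlinear, and that these are convex. Let $s(X)\ge1$ be $\Gamma$-Lipschitz for $\tn\cdot$, and let $G(X,V)\le\Gamma\tn V^2$. Assume that, at $X$ and $Z(X)$ for all $X\in\cD$,
\[
\|DZ\|^2\le\Gamma G,\qquad D^2Z_\nu\le\Gamma G,\qquad\|\nabla\Phi\|\le\Gamma,\qquad\|\nabla^2\Phi\|,\|\nabla^3\Phi\|\le\Gamma/s .
\]
Then, with $\bar G=\sup_{Y\in[X,X']}G(Y,V)$,
\[
\delta h\le\sum_\nu\partial_\nu\Phi(Z(X'))\,\delta Z_\nu+\Gamma^{O(1)}\frac{u}{s(X')+u}\,\bar G .
\]
\end{lemma}

\begin{proof}
Put $w_\nu=\partial_\nu\Phi\circ Z$ and $P=\nabla^2\Phi[DZ,DZ]$, so that $D^2h=\sum_\nu w_\nu D^2Z_\nu+P$. We must bound
\[
\sum_\nu\big(w_\nu(X)-w_\nu(X')\big)D^2Z_\nu(X)+P(X)-P(X').
\]
This is always at most $\Gamma^{O(1)}\bar G$, which suffices if $u\ge s(X')/(2\Gamma)$.

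Otherwise $s\ge s(X')/2$ on the segment, so $|w_\nu(X)-w_\nu(X')|\le\Gamma^{O(1)}u/s(X')$. The derivative of $P$ in the direction $H=X-X'$ is
\[
\nabla^3\Phi\big[DZ[H],DZ[V],DZ[V]\big]+2\nabla^2\Phi\big[D^2Z[H,V],DZ[V]\big].
\]
The Cauchy--Schwarz inequality for the semidefinite forms $D^2Z_\nu$ gives $|D^2Z_\nu[H,V]|\le\Gamma^{3/2}u\,\bar G^{1/2}$. The derivative is thus at most $\Gamma^{O(1)}u\bar G/s(X')$. Integrating along the segment proves the claim.
\end{proof}

\begin{lemma}\label{lem:error}
Let $s\ge1$ satisfy $s\gtrsim\max_{j\in W}|x'_j-x'_p|+\phi|x'_p|$. Then $\sG/(s+u)\lesssim\sF(s)$, where $\sG$ is evaluated at any point of $[X,X']$ and $\sF$ is evaluated at $X'$.
\end{lemma}

\begin{proof}
Let $x_j''$, with $j\in W$, be a coordinate of a point of the segment. Then
\[
s+|x'_p|\lesssim s+u+|x_j''|\le(s+u)(1+|x_j''|).
\]
Combine this with $v_j^2\lesssim v_p^2+|V|_W^2$ and $\phi(s+|x'_p|)\lesssim s$.
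\end{proof}

The next proposition contains the construction.

\begin{proposition}\label{prop:main}
There are absolute constants $c_1,c_2$ with the following property. For every interval $W$ of level $\ell$ and every scale $A$, there is a smooth convex function $r=r_{W,A}$ on $\cD$, depending only on $(X_j)_{j\in W}$, such that:
\begin{enumerate}[(a)]
\item $r\asymp\sigma$ and $r\ge|x_p-x_q|$;
\item $|Dr|\lesssim|V|_W+\phi|v_p|$;
\item $D^2r\lesssim n^{c_1}\sC$;
\item $\displaystyle D^2r\gtrsim\frac{n^{-23}|V|_W^2+\sN}{\sigma}+\frac{\phi v_p^2}{\sigma+|x_p|}$;
\item $\delta r\le(\ell+1)n^{c_2}\,u\,D^2r(X')$;
\item $r$ is $t$-blind for every $t\ge0$.
\end{enumerate}
\end{proposition}

\section{Proofs of Propositions and Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sc} and Corollary~\ref{cor:four}}\label{app:sc}

Suppose that $f$ is not strongly convex. Then there are points $z_i$ and unit vectors $e_i\to e$ with $\|e_i\|_{z_i}\to0$. By \eqref{eq:three},
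\[
\nabla^2f(x+te_i)\preceq(1+M|t|\,\|e_i\|_{z_i})\nabla^2f(x).
\]
In the limit, $\nabla^2f(x+te)\preceq\nabla^2f(x)$ for all $x$ and all real $t$. Exchanging the two points gives equality.

The map $x\mapsto\nabla f(x+e)-\nabla f(x)$ therefore has zero derivative, so it is a constant vector $a$. It also equals $\int_0^1\nabla^2f(x+te)e\,dt=\nabla^2f(x)e$. Hence $\nabla^2f(x)e=a$ for every $x$, and $a^\top e>0$. By the Cauchy--Schwarz inequality,
\[
\|e_i\|_{z_i}^2\ge\frac{(e_i^\top\nabla^2f(z_i)e)^2}{e^\top\nabla^2f(z_i)e}=\frac{(a^\top e_i)^2}{a^\top e}\longrightarrow a^\top e>0 .
\]
This contradiction proves the theorem.

Condition \eqref{eq:four} implies \eqref{eq:three}, and hence strong convexity. With $z=w=0$ it shows that the Hessian is Lipschitz. The converse is \cite[Example~4.1]{RN}: a $\mu$-strongly convex function with $L_2$-Lipschitz Hessian satisfies \eqref{eq:four} with $M=L_2\mu^{-3/2}$.

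Finally, let $d=1$ and $f''(x)=\sqrt{1+x^2}\,(2+\sin x)$. Then $f''\ge1$, the function $\log f''$ is Lipschitz, and $f''(x)/f''(y)\le3(1+|x-y|)$. These facts give \eqref{eq:three}, but $f'''$ is unbounded.\qed

\subsection{Proof of Proposition~\ref{prop:main}}

At every level, $r$ contains the term $\gamma=\phi\,\psi(\|X_p\|)$. It is nonnegative, vanishes at $0$, and is at least $\phi(|x_p|-1)$. On $\cD$,
\[
|D\gamma|\lesssim\phi\|V_p\|,\qquad D^2\gamma\asymp\frac{\phi\|V_p\|^2}{1+\|X_p\|},\qquad|D^3\gamma[H,V,V]|\lesssim\|H_p\|\,D^2\gamma .
\]
So $\gamma$ satisfies (b), (c) and (f), and it supplies the last term of (d). Moreover,
\begin{equation}\label{eq:gamma}
\delta\gamma\lesssim u\,D^2\gamma(X').
\end{equation}
This follows from the third-derivative bound when $u\le1$, and from the two-sided Hessian bound when $u\ge1$.

We argue by induction on $\ell$. There are only $L$ steps, so the constants hidden in $\lesssim$ may grow at each step.

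\medskip\noindent\textbf{Level zero.} Here $q=p+1$ and $\phi=1/A$. Let $\chi_0(x_p,x_q)$ be a fixed smooth cutoff, equal to $1$ on $[-1,1]^2$ and supported in $[-2,2]^2$. For a constant $K\ge1$, set
\begin{align*}
E&=\sqrt{A^2+2K(x_p^2+x_q^2)-(x_p-x_q)^2}-A-\tfrac KA(x_p^2+x_q^2),\\
z&=A+\tfrac KA\big(\psi(x_p)+\psi(x_q)\big)+\chi_0E .
\end{align*}
As $A\to\infty$, we have $AE\to-\frac12(x_p-x_q)^2$ in $C^3([-2,2]^2)$. Since $A\ge n$, we can fix an absolute constant $K$ so large that
\[
D^2z\asymp\phi\sN,\qquad|D^3z[H,V,V]|\lesssim\tn H\,D^2z .
\]
Thus $z$ is convex, and it satisfies \eqref{eq:gamma} for the same reason as $\gamma$. Its minimum is $z(0)=A$. Also $z\asymp A+\phi(|x_p|+|x_q|)$ and $|Dz|\lesssim\phi(|v_p|+|v_q|)$. Define
\[
\zeta=\big(z,\ x_p-x_q,\ \sqrt{2K}y_p,\ \sqrt{2K}y_q\big),\qquad r=\Lambda(\zeta)+\gamma .
\]
Then $\|\zeta\|\asymp\sigma$, and (a)--(c) follow from \eqref{eq:elem} and \eqref{eq:Lambda}. Property (d) follows from
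\[
D^2(\Lambda\circ\zeta)\ge(|V|_W^2+zD^2z)/\|\zeta\| .
\]
Apply Lemma~\ref{lem:chain} with $s=\sigma$ and $G=\sG$. Lemma~\ref{lem:error} and (d) bound the error term by $n^{O(1)}uD^2r(X')$, which gives (e).

For (f), the group $\cU_t$ fixes both blocks if $t\ge q$. If $t\le p$, then $x_p=x_q=0$ on $\cV_t$. Near such points, $\|\zeta\|^2=A^2+2K(\|X_p\|^2+\|X_q\|^2)$, which is invariant.

\medskip\noindent\textbf{The construction at level $\ell\ge1$.} Let $\Pi_i$ set to zero all $y$-coordinates with label at most $p_{i-1}$. For a scale $a$ of the children, put
\[
b_i=x_{p_{i-1}}-x_{p_i},\qquad g_i=r_{W_i,A/\sqrt n},\qquad\hat r_{i,a}=r_{W_i,a}\circ\Pi_i,\qquad\hat\sigma_{i,a}=\sigma_{W_i,a}\circ\Pi_i .
\]
Both $A/\sqrt n$ and $A/n$ are scales of the children. The functions $\hat r_{i,a}$ are convex and inherit (b), (c) and (e). They satisfy $\hat r_{i,a}\asymp\hat\sigma_{i,a}$ and $\hat r_{i,a}\ge|b_i|$. In particular, $\hat r_{i,a}(0)<na$.

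\emph{Couplings.} Let $\nu=(i,l,a)$ range over $1\le i<l\le n$ and $a\in\{nm,n^2m,\dots\}$ with $a\le R^2$. There are $\lesssim n^2$ such triples. Let $\chi(S,T)\in[0,1]$ be smooth, with its first three derivatives bounded by an absolute constant, and with
\[
\chi=1\ \text{ if }T\ge3\text{ and }\max\{S,T\}\le n^6,\qquad\chi=0\ \text{ if }T\le2\text{ or }\max\{S,T\}\ge2n^6 .
\]
With $S=\vartheta(\hat r_{i,a}/(na))$, $T=\vartheta(\hat r_{l,a}/(na))$ and $\beta=b_i/(na)$, define
\begin{gather*}
\Xi_\nu=na\big[\Lambda(S,T)-\Lambda(1,1)+n^{-19}\chi(S,T)^2\beta^2\big],\\
\theta_a=\min\{a/A,1\},\qquad z_\nu=(A+\theta_a\Xi_\nu)/n .
\end{gather*}
Note that $\Xi_\nu\ge0$, $\Xi_\nu(0)=0$ and $\theta_am/a\le\phi$.

\emph{Smoothed maximum.} Let $\alpha=\max_J\hat r_{J,A/n}(0)\lesssim A/n$ and $\tau=\alpha+\|g\|/n$, where $g=(g_1,\dots,g_n)$. Let $\xi_0$ and $\xi_{J,\pm}$ be independent random variables with a fixed smooth density supported in $[0,1]$. Let $\cM$ be the expectation of the maximum of the $2n+1$ \emph{pieces}
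\[
(3n+\xi_0)\tau,\qquad\pm(x_p-x_{p_{J-1}})+\hat r_{J,A/n}+\big(3(n-J)+\xi_{J,\pm}\big)\tau\quad(1\le J\le n).
\]
The first piece has index $J=0$. Finally, with $z=(z_\nu)_\nu$, set
\[
r=\Lambda(g,z)+\cM+\gamma,\qquad\rho=\|(g,z)\| .
\]

\medskip\noindent\textbf{Step 1: the couplings.} On the support of $\chi$ we have $|\beta|\le S+1\le3n^6$ and $\|(S,T)\|\le3n^6$. There, the second differential of $\chi^2\beta^2$ in $(\beta,S,T)$ is
\[
2\chi^2d\beta^2+8\chi\beta\,d\chi\,d\beta+2\beta^2(d\chi^2+\chi\,d^2\chi)\ge\chi^2d\beta^2-O(n^{12})(dS^2+dT^2).
\]
Its partial derivatives in $S$ and $T$ are $O(n^{12})$. By \eqref{eq:Lambda}, the partial derivatives and the Hessian eigenvalues of $\Lambda(S,T)$ are at least $n^{-6}/3$ there. They dominate these errors after multiplication by $n^{-19}$.

Write $\Xi_\nu=\Phi_\nu(b_i,\hat r_{i,a},\hat r_{l,a})$. Since $\vartheta$ is convex and nondecreasing, $\Phi_\nu$ has a semidefinite Hessian and nonnegative partial derivatives in its last two arguments at every point that occurs. Consequently,
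\begin{equation}\label{eq:link}
D^2\Xi_\nu\ge n^{-20}\chi^2(Db_i)^2/a .
\end{equation}
With $\sigma_\nu=\hat\sigma_{i,a}+\hat\sigma_{l,a}$, we also have
\begin{equation}\label{eq:Phinu}
\|\nabla\Phi_\nu\|\lesssim1,\qquad\|\nabla^2\Phi_\nu\|,\|\nabla^3\Phi_\nu\|\le n^{O(1)}/\sigma_\nu,\qquad\Xi_\nu\lesssim n\sigma_\nu .
\end{equation}
To check the middle bound, use \eqref{eq:Lambda} and $na\|(S,T)\|\gtrsim\sigma_\nu$. A term containing a second or third derivative of $S$ occurs only where $S\le2$, and there $\partial_S\Lambda\lesssim1/\|(S,T)\|$. The same holds for $T$. The term containing $\chi$ occurs only where $\sigma_\nu\lesssim n^7a$.

\medskip\noindent\textbf{Step 2: the outer function.} Write $r-\gamma=\Phi(Z)$, where $Z$ consists of the differences $x_p-x_{p_{J-1}}$ and the convex functions $g_i$, $z_\nu$ and $\hat r_{J,A/n}$. Since $g_i,z_\nu>0$, the function $\Phi$ has a semidefinite Hessian and is nondecreasing in every nonlinear input. Hence $r$ is convex. The partial derivatives of $\Phi$ in the differences have absolute sum at most $1$. The others satisfy
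\begin{equation}\label{eq:weights}
\frac{g_i}\rho\le\frac{\partial\Phi}{\partial g_i}\lesssim\frac{g_i}{\|g\|},\qquad
\frac{z_\nu}\rho\le\frac{\partial\Phi}{\partial z_\nu}\lesssim\frac{z_\nu}\rho,\qquad
\sum_J\frac{\partial\Phi}{\partial\hat r_{J,A/n}}\le1 .
\end{equation}

For $j\le3$, the $j$th derivative of $(\omega,\tau)\mapsto\mathbb E\max_\pi(\omega_\pi+\tau\xi_\pi)$ has norm at most $n^{O(1)}\tau^{1-j}$. To see this, differentiate the product density of $\omega+\tau\xi$ in $(\omega,\tau)$. Each partial derivative of order $j\ge1$ has integral zero and $L^1$ norm $O(n^j\tau^{-j})$. The maximum varies by at most $\tau$ on its support.

The value of $\phi$ for $g_i$ is $\phi/\sqrt n$, and $|X|_W^2\le(n+1)\sum_i|X|_{W_i}^2$. So (a) for the children gives $\|g\|\gtrsim\sigma/\sqrt n$. It follows that
\begin{equation}\label{eq:Phi}
\|\nabla^2\Phi\|,\|\nabla^3\Phi\|\le n^{O(1)}/\sigma .
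\end{equation}

\medskip\noindent\textbf{Step 3: proof of (a)--(c).} By (b) for the children and \eqref{eq:Phinu}, each of
\[
\|Dg\|,\qquad|D\hat r_{J,A/n}|,\qquad\theta_a|D\Xi_\nu|,\qquad\|Dz\|
\]
is $\lesssim|V|_W+\phi|v_p|$. For the last one we use that there are $\lesssim n^2$ triples. With \eqref{eq:weights}, this gives (b). Since $\rho(0),r(0)\lesssim A$ and $\Xi_\nu(0)=0$, integration from the origin yields
\begin{equation}\label{eq:size}
\rho\lesssim\sigma,\qquad r\lesssim\sigma,\qquad\theta_a\Xi_\nu\lesssim\sigma .
\end{equation}
The three terms of $r$ are nonnegative, and
\[
\Lambda(g,z)\ge\|g\|\gtrsim A+\Big(\sum_i|X|_{W_i}^2\Big)^{1/2},\qquad\cM\ge\max_J|x_p-x_{p_J}|,\qquad\gamma\ge\phi(|x_p|-1).
\]
The middle inequality uses $\hat r_{J,A/n}\ge|b_J|$. This proves (a).

For (c), expand $D^2r$ by the chain rule. By \eqref{eq:elem}, \eqref{eq:Phinu} and \eqref{eq:Phi}, the terms containing $\nabla^2\Phi$ or $\nabla^2\Phi_\nu$ sum to at most $n^{O(1)}\sC$. This estimate uses only (a) and (b) for the children. Its exponent is therefore independent of $c_1$, and we choose $c_1$ larger than it.

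The remaining terms contain the Hessians of the children. By \eqref{eq:weights} and induction, their sum is $\lesssim n^{c_1}$ times
\[
\sum_i\frac{g_i}{\|g\|}\sC_{W_i,A/\sqrt n}+\max_J\sC_{W_J,A/n}+\sum_{\nu}\frac{z_\nu}{n\rho}\,\theta_a\big(\sC_{W_i,a}+\sC_{W_l,a}\big).
\]
This expression is $\lesssim\sC$, because $\sum_ig_i\le\sqrt n\|g\|$, $\sum_\nu z_\nu\lesssim n\rho$ and $\theta_a\sC_{W_i,a}\le\sC$.

\medskip\noindent\textbf{Step 4: proof of (d).} Every term in the chain-rule expansion of $D^2r$ is nonnegative. By \eqref{eq:weights}, \eqref{eq:size}, and properties (a) and (d) of the $g_i$,
\begin{equation}\label{eq:inherit}
\sigma D^2r\gtrsim\sum_ig_iD^2g_i\gtrsim n^{-23}\sum_i|V|_{W_i}^2+\sN .
\end{equation}
It remains to control $\max_J(v_p-v_{p_J})^2$ without losing a further power of $n$. Put
\[
\mu_i=|\Pi_iX|_{W_i}+\sqrt{m|x_{p_{i-1}}|},\qquad\text{so that}\qquad\mu_i\le\hat\sigma_{i,a}\le a+\mu_i+\mu_i^2/a .
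\]
On $\cD$ we have $\mu_i\le R^2$. Divide the children into three types.

\emph{Low children}, with $\mu_i\le2n^3m$. Here $1+|x_j|\lesssim n^6m$ for all $j\in W_i$, so $\min_{j\in W_i}v_j^2\lesssim n^6\sN$. Therefore
\begin{equation}\label{eq:low}
\max_{j\in W_i}v_j^2\lesssim n^6\sN+|V|_{W_i}^2 .
\end{equation}

\emph{Linked children}, which are not low and have $\mu_l\ge\mu_i/2$ for some $l>i$. Then $\mu_l\ge n^3m$, so some triple $\nu=(i,l,a)$ has $n^2a\le\mu_l\le n^3a$. For this triple, $T\gtrsim n$ and $S,T\lesssim n^5$. Hence $\chi=1$ and $\Xi_\nu\ge a$. In both cases $a\le A$ and $a>A$, we get $\theta_a(A+\theta_a\Xi_\nu)\ge a$. The coefficient of $D^2\Xi_\nu$ in $D^2r$ is thus at least $a/(n^2\rho)$. By \eqref{eq:link},
\begin{equation}\label{eq:linked}
\sigma D^2r\gtrsim n^{-22}\sum_{i\text{ linked}}(Db_i)^2 .
\end{equation}

\emph{Exceptional children}, which are the rest. From one exceptional child to the next, $\mu_i$ at least halves. There are therefore at most $1+\log_2R^2\lesssim1$ of them.

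Now write $v_p-v_{p_J}=\sum_{i\le J}Db_i$. If some of these children are low, let $i$ and $i'$ be the first and last such indices. Bound the part of the sum from $i$ to $i'$ by $|v_{p_{i-1}}|+|v_{p_{i'}}|$, and apply \eqref{eq:low}. All other terms belong to linked or exceptional children. For the exceptional ones, use $|Db_i|\le|V|_{W_i}$. The Cauchy--Schwarz inequality gives
\[
(v_p-v_{p_J})^2\lesssim n\sum_{i\text{ linked}}(Db_i)^2+n^6\sN+\sum_i|V|_{W_i}^2\lesssim n^{23}\sigma D^2r ,
\]
by \eqref{eq:inherit} and \eqref{eq:linked}. Together with \eqref{eq:inherit} and the bound on $D^2\gamma$, this proves (d).

\medskip\noindent\textbf{Step 5: proof of (e).} In this step, all quantities without an argument are evaluated at $X'$. Apply Lemma~\ref{lem:chain} to $\Xi_\nu$ with $s=\sigma_\nu$, $G=\sG_{W_i,a}+\sG_{W_l,a}$ and $\Gamma=n^{O(1)}$. Step 1, Lemma~\ref{lem:error} and the induction hypothesis give
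\[
\delta\Xi_\nu\le\ell n^{c_2}uD^2\Xi_\nu+n^{O(1)}u\,\sF_\nu,\qquad\sF_\nu:=\sF_{W_i,a}(\sigma_\nu)+\sF_{W_l,a}(\sigma_\nu).
\]
Next apply both lemmas to $\Phi(Z)$ with $s=\sigma$ and $G=\sG$. Their hypotheses hold by the estimates of Steps 2 and 3. Using \eqref{eq:gamma}, \eqref{eq:weights}, $\rho\gtrsim\sigma/\sqrt n$ and $\theta_aA\le a$, we obtain
\begin{equation}\label{eq:deltar}
\delta r\le\ell n^{c_2}uD^2r+n^{O(1)}u\Big[D^2\gamma+\sF(\sigma)+\frac1\sigma\sum_\nu(a+\theta_a^2\Xi_\nu)\sF_\nu\Big].
\end{equation}

Consider the part of $(a+\theta_a^2\Xi_\nu)\sF_\nu$ that comes from $W_i$; the part from $W_l$ is treated in the same way. Write $x=x'_{p_{i-1}}$ and $v=v_{p_{i-1}}$. Since $a\le\sigma_\nu$, $\Xi_\nu\lesssim n\sigma_\nu$ and $\theta_am/a\le\phi$, this part is at most
\[
n^{O(1)}|V|_{W_i}^2+\frac{m\,v^2}{\sigma_\nu+|x|}+\phi\,\frac{\theta_a\Xi_\nu}{\sigma_\nu+|x|}\,v^2 .
\]
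The second term is $\lesssim\sN+|V|_{W_i}^2$. Indeed, $m\le\sigma_\nu$, and every $j\in W_i$ satisfies $1+|x'_j|\lesssim\sigma_\nu+|x|$ and $v^2\lesssim v_j^2+|V|_{W_i}^2$. For the third term, \eqref{eq:size} and $|x-x'_p|\le\sigma$ give
\[
\frac{\theta_a\Xi_\nu}{\sigma_\nu+|x|}\lesssim n\min\Big\{1,\frac\sigma{|x|}\Big\}\lesssim\frac{n\sigma}{\sigma+|x'_p|},
\]
and $v^2\le2v_p^2+2|V|_W^2$.

The bracket in \eqref{eq:deltar} is therefore at most $D^2\gamma+n^{O(1)}(\sF(\sigma)+\sN/\sigma)$. By (d), this is at most $n^{O(1)}D^2r$. None of these exponents depends on $c_2$, $\ell$ or $L$. Choosing $c_2$ larger than their total proves (e).

\medskip\noindent\textbf{Step 6: proof of (f).} Fix $t$ and $X\in\cV_t\cap\cD$. The $g_i$ are $t$-blind by induction, and so is $\tau$. Call the child $J$ \emph{open} if $p_{J-1}\le t$, and \emph{closed} otherwise.

If $J$ is open, then $\Pi_J$ commutes with $\cU_t$ and preserves $\cV_t$, so $\hat r_{J,a}$ is $t$-blind. The coordinates $x_{p_0},\dots,x_{p_{J-1}}$ are also fixed by $\cU_t$. If $J$ is closed, then $\Pi_JX$ vanishes on $W_J$. Hence $x_{p_{J-1}}=0$ and $\hat r_{J,a}(X)=\hat r_{J,a}(0)<na$.

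Consider $\Xi_\nu$. If $l$ is open, all three of its inputs are $t$-blind. If $l$ is closed, then $T=1$ and $\chi=0$ near $X$, while $S$ is either $t$-blind or equal to $1$ near $X$. In each case $\Xi_\nu$ is invariant near $X$.

Finally, consider $\cM$. The piece of index $0$ and the pieces of open children are $t$-blind. Suppose that some child is closed. Let $J$ be the last open child, with $J=0$ if there is none. Then $x_{p_J}=0$. If $J\ge1$, we have $\hat r_{J,A/n}\ge|x_{p_{J-1}}|$; if $J=0$, we have $x_p=0$. So some piece of index $J$ is at least
\[
|x_p|+3(n-J)\tau
\]
at $X$. Every piece of a closed child is at most $|x_p|+\alpha+(3(n-J)-2)\tau$, which is smaller by at least $\tau$. This holds for all values of the $\xi$'s. The pieces of closed children can thus be deleted near $X$, and $\cM$ is invariant there.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The function on $\cD$.} Take $W=\{0,\dots,k\}$ and $A=nk$, so that $\phi=1/n$. Let $r=r_{W,A}$ and $r_0=r(0)\asymp nk$, and put
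\[
F=\tfrac12r^2-r_0x_0 .
\]
Then $D^2F=rD^2r+(Dr)^2$. Since $|x_0|\le n\sigma$, properties (a) and (d) give
\begin{equation}\label{eq:floor}
D^2F\ge n^{-24}\tn V^2 .
\end{equation}
Moreover,
\[
\delta F=r(X')\,\delta r+\big(r(X)-r(X')\big)D^2r(X)+(Dr(X))^2-(Dr(X'))^2 .
\]
By (b) and (c), everything after the first term sums to at most $n^{O(1)}u\tn V^2$. Hence (e) and \eqref{eq:floor} give $\delta F\le n^{O(1)}uD^2F(X')$.

\medskip\noindent\textbf{Extension to the whole space.} Let $\eta(X)\in[0,1]$ be a fixed smooth function of $\|X\|/R$, equal to $1$ for $\|X\|\le R/2$ and to $0$ for $\|X\|\ge3R/4$. Let $B$ be a fixed smooth convex radial function with bounded third derivative. We require that $B$ vanishes on the ball of radius $1/8$ and that $\nabla^2B\succeq I$ at radii at least $1/4$. Define
\[
f(X)=\eta(X)F(X)+R^{5/2}B(X/R).
\]
This function is smooth and $t$-blind for all $t\ge0$. Its Hessian is
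\[
\nabla^2f=\eta\nabla^2F+\mathcal E+\sqrt R\,\nabla^2B(X/R),
\]
where $\mathcal E$ collects the terms containing derivatives of $\eta$. On $\cD$ we have $|F|\lesssim R^2$, $\|\nabla F\|\lesssim R$ and $\|\nabla^2F\|\le n^{O(1)}R$. So $\mathcal E$ vanishes for $\|X\|\le R/2$, has norm $\lesssim1$, and is $n^{O(1)}$-Lipschitz. It follows that $\nabla^2f\succeq\eta\nabla^2F$ everywhere, and that $\nabla^2f\succeq\frac12\sqrt R\,I$ for $\|X\|\ge R/4$. In particular, $f$ satisfies \eqref{eq:floor} everywhere.

Write $\eta=\eta(X)$ and $\eta'=\eta(X')$. Then
\[
\delta f\le\min\{\eta,\eta'\}\,\delta F+(\eta-\eta')_+D^2F(X)+V^\top\big(\mathcal E(X)-\mathcal E(X')\big)V+O(R^{-1/2})\|X-X'\|\|V\|^2,
\]
where terms with a zero coefficient are omitted. The first term is at most $n^{O(1)}uD^2f(X')$. The last is at most $uD^2f(X')$, by \eqref{eq:floor} and because $R$ exceeds every fixed power of $k$. For the two middle terms there are two cases.
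\begin{itemize}
\item If $\|X'\|\ge R/4$, they sum to at most $n^{O(1)}\|X-X'\|\|V\|^2\le\frac12\sqrt R\,u\|V\|^2\le uD^2f(X')$.
\item If $\|X'\|<R/4$, then $\eta'=1$, $\mathcal E(X')=0$ and $\|\mathcal E(X)\|\lesssim\|X-X'\|/R$. They are then bounded like the last term.
\end{itemize}
Thus $\delta f\le n^{O(1)}uD^2f(X')$. By \eqref{eq:floor}, we have $u\le n^{12}\|X-X'\|_Y$ at every point $Y$. So $f$ satisfies Assumption~\ref{ass} with a parameter $M_0=n^{O(1)}$.

\medskip\noindent\textbf{Function values.} We have $f(0)=r_0^2/2$. If $x_k=0$, then (a) gives $F\ge\frac12x_0^2-r_0x_0$, and therefore $f\ge-r_0^2/2$.

Now take the point with all $x_j=10r_0$ and all $y_j=0$. It has norm below $R/8$ and seminorm $|X|_W=0$. By (b) and $\phi=1/n$, we have $r\le2r_0$ there, so $f\le-8r_0^2$. The initial gap $\Delta_0=f(0)-\min f$ is thus at least $8r_0^2$. Every point with $x_k=0$ has gap at least $\Delta_0-r_0^2\ge\frac78\Delta_0$. By Lemma~\ref{lem:resist}, this applies to the queries $0,\dots,k$ of any deterministic method on a suitable rotation of $f$.

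On the other hand, $|Df(0)|\lesssim r_0\tn V$, so \eqref{eq:floor} gives $\Delta_0\lesssim n^{24}r_0^2$. Hence
\[
M_0^2\Delta_0\le n^ck^2=n^{2L+c}
\]
for an absolute constant $c\ge1$.

\medskip\noindent\textbf{Choice of parameters.} Choose $L$ with $L/(2L+c)>1/2-\epsilon$, and let $n=\lfloor\K^{1/(2L+c)}\rfloor$. For large $\K$ we have $k\ge\K^{1/2-\epsilon}$, and the dimension $\sum_{j\le k}(j+2)$ is at most $\K$. The function $(\Delta/\Delta_0)f$ has initial gap $\Delta$ and parameter $M_0\sqrt{\Delta_0/\Delta}\le M$.\qed

\section{Proof of the Complexity Bounds}\label{app:complexity}

We first bound the diameter of the sublevel set $\mathcal S=\{f\le f(x_*)+\Delta\}$. For $x,y\in\mathcal S$, there is $z\in[x,y]$ with
\[
\tfrac14\|x-y\|_z^2=f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\le2\Delta .
\]
By \eqref{eq:three}, any two Hessians on $\mathcal S$ are therefore within a factor $1+M\sqrt{8\Delta}$ of each other. Since $z\in\mathcal S$,
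\begin{equation}\label{eq:diam}
\|x-y\|_w^2\le8\Delta(1+M\sqrt{8\Delta})\qquad\text{for all }x,y,w\in\mathcal S .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound is Theorem~\ref{thm:lower}, since $\frac78\Delta>M^{-2}$ for large $\K$.

For the upper bound we use \cite[Theorem~6]{DN}. Let $f\in C^3$ be self-concordant with parameter $M_f$. Let $\bar\Delta=M_f^2\Delta\ge1$, and let $D$ be the diameter of the initial sublevel set in the local norm at the starting point. Their path-following scheme then reaches Newton decrement at most $1/(2M_f)$ within
\[
O\Big(\sqrt{\bar\Delta\log(2+M_fD\bar\Delta)}\Big)
\]
iterations, each using one second-order query. At such a point the gap is at most $(\log2-\frac12)/M_f^2$ \cite[inequality~(10)]{DN}. With $M_f=M/2$, this is less than $M^{-2}$. By \eqref{eq:diam}, the logarithm is $O(\log\K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
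We use \cite[Theorem~5]{KG}. Suppose that a convex function has an $M$-Lipschitz Hessian in a given Euclidean norm, and a minimizer within a known distance $D$ of the starting point. Then a deterministic method reaches accuracy $\varepsilon$ in $O(1+(MD^3/\varepsilon)^{2/7})$ second-order queries.

Let $\bar x$ have gap at most $\Delta'$, where $M^2\Delta'\ge1$. By \eqref{eq:four} with $z=w=\bar x$, the Hessian is $M$-Lipschitz in the norm $\|\cdot\|_{\bar x}$. By \eqref{eq:diam}, we may take $D^2=O(M\Delta'^{3/2})$. Reaching gap $\Delta'/2$ therefore costs $O((M^2\Delta')^{5/14})$ queries. Summing over $\Delta'=\Delta,\Delta/2,\dots$ proves the claim.
\end{proof}

\end{document}
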